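# The Critical Sample Size of Online Importance-Weighted Learning in Strongly Mixing State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The *online sequential importance-weighted autoencoder* (OSIWAE) fits a state-space model to streaming data by ascending an $M$-sample lower bound on the log-likelihood rate. This bound and its gradient are known to be within $\mathcal O(M^{-1})$ of their targets. We determine, up to constants, how large $M$ has to be in models with bounded scores and weights whose transition density lies between $\alpha$ and $\beta$. The gradient bias is $\mathcal O((\alpha^{-1/2}+(\beta/\alpha)\sqrt h)/M)$, where $h$ is the relative entropy rate between data and model, and both terms are attained. For well-specified models with a one-point strongly concave log-likelihood rate, the worst-case error of a local maximiser falls from order one to order $\alpha^{-1/2}/M$ when $M$ passes order $\beta/\alpha$. Below this threshold we exhibit a twelve-state model in which OSIWAE, with exact filters and small steps, stays with high probability within $\mathcal O(\sqrt\alpha)$ of any initial value. In the same model, recursive maximum likelihood and bootstrap online variational sequential Monte Carlo converge to the true parameter.

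## 1 Introduction

The *importance-weighted autoencoder* (IWAE) of Burda et al. (2016) replaces a log-likelihood by the expected logarithm of an average of $M$ importance weights. For independent observations, the effect of $M$ has been described for the objective (Nowozin, 2018), its gradient (Rainforth et al., 2018; Daudel and Roueff, 2024), and its maximiser (Chérief-Abdellatif et al., 2025).

Mastrototaro, Müller, and Olsson (2024), henceforth MMO, carried this idea over to *state-space models* (SSMs) observed in real time. They apply the IWAE bound to each predictive likelihood, drawing the previous state from the filter, and call the time average the *contrast lower bound* (COLBO). Their algorithm, OSIWAE, maximises the COLBO by stochastic approximation. It can learn a proposal, which *recursive maximum likelihood* (RML; Le Gland and Mevel, 1997) cannot. It also retains the derivative of the filter, which *online variational sequential Monte Carlo* (OVSMC; Mastrototaro and Olsson, 2024) discards. Chagneux et al. (2026) have since developed an analogous ergodic theory for backward variational families.

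Under strong mixing, MMO prove that the COLBO and its gradient have bias $\mathcal O(M^{-1})$. The constant for the gradient contains a bound on the filter derivative of order $\epsilon^{-16}$, where $\epsilon$ and $\epsilon^{-1}$ bound the model densities. One might expect this dependence on mixing to be removable. By Fisher's identity, the gradient of the log-likelihood rate is bounded whenever the scores are, however slowly the filter forgets.

We show that the dependence is real and find its exact worst-case order. Keep the bounds on scores and weights fixed, and let the transition density lie in $[\epsilon,\epsilon^{-1}]$. The worst-case gradient bias is then of order $\epsilon^{-2}/M$ in general, but only $\epsilon^{-1/2}/M$ at the true parameter. For well-specified models with a one-point strongly concave contrast, the worst-case distances to the true parameter have the following orders.

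| | $M\lesssim\epsilon^{-1}$ | $\epsilon^{-1}\lesssim M\le c\epsilon^{-2}$ | $M\ge C\epsilon^{-2}$ |
|---|---|---|---|
| Global maximiser | $M^{-1/2}$ | $\epsilon^{-1/2}M^{-1}$ | $\epsilon^{-1/2}M^{-1}$ |
| Local maximiser | $1$ | $1$ | $\epsilon^{-1/2}M^{-1}$ |

The spurious local maximisers occur even with the locally optimal proposal. They can stop OSIWAE in a model where RML and OVSMC both succeed.

Variational objectives are known to favour parameters at which they are tight (Turner and Sahani, 2011). Our examples make this preference change abruptly with the parameter while the likelihood remains benign. The upper bounds rest on an average-case estimate of the filter derivative, Proposition A.3, which we believe to be new. Pathwise bounds on this derivative are classical (Tadić and Doucet, 2005; Olsson and Westerborn Alenlöv, 2020), and Chigansky and van Handel (2007) studied time-uniform robustness of filters. We combine the pathwise argument with the entropy contraction of Boyen and Koller (1998) and a change of measure as in Bobkov and Götze (1999).

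Section 2 fixes the setting, and Section 3 states the bounds. Section 4 presents the extremal models and the behaviour of the three algorithms. All proofs are in the appendices.

## 2 Background

### 2.1 Model and notation

We consider an SSM $(X_t,Y_t)_{t\ge0}$ with a fixed initial density, transition density $m_\theta(x,x')$, and emission density $g_\theta(x,y)$. Both reference measures are probability measures, and the one on the state space is denoted by $\lambda$. The parameter ranges over a compact convex set $\Theta\subset\mathbb R^p$. We write $\mathbb P_\theta$ for the law of the model and $\mathbb P$ for that of the data.

The *filter* $\phi_t^\theta$ is the law of $X_t$ given $Y_{0:t}$ under $\mathbb P_\theta$, and the *tangent filter* is $\psi_t^\theta=\nabla_\theta\phi_t^\theta$. They obey recursions
$$\phi_{t+1}^\theta=\Phi_\theta(\phi_t^\theta,Y_{t+1}),\qquad \psi_{t+1}^\theta=\Psi_\theta(\phi_t^\theta,\psi_t^\theta,Y_{t+1}).$$

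A proposal enters only through its weight function $w_\theta(x,y,u)$. The auxiliary variable $u$ has a parameter-free law $\nu$, and
$$\int w_\theta(x,y,u)\,\nu(du)=\int m_\theta(x,x')g_\theta(x',y)\,\lambda(dx').\tag{1}$$
For the *bootstrap proposal*, the weight is $g_\theta(X',y)$ with $X'\sim m_\theta(x,\cdot)$. For the *locally optimal proposal*, it is the right-hand side of (1).

**Assumption 2.1.** The diameter of $\Theta$ is at most $\kappa$. On an open convex neighbourhood of $\Theta$, the functions $m_\theta,g_\theta,w_\theta$ are continuously differentiable in $\theta$, and
$$\alpha\le m_\theta\le\beta,\qquad \kappa^{-1}\le g_\theta,\,w_\theta\le\kappa,\qquad \|\nabla\log m_\theta\|,\ \|\nabla\log g_\theta\|,\ \|\nabla\log w_\theta\|\le\kappa .$$
The data come from an SSM with densities with respect to the same reference measures, whose transition density is bounded away from zero and infinity.

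This is the strong mixing setting of MMO, with the mixing constants separated from the others. We put
$$\tau:=\beta/\alpha .$$
Up to constants, $1/\alpha$ bounds the mixing time of the latent chain, and $\tau$ bounds the forgetting time of the filter. The letters $c$ and $C$ denote positive constants that depend at most on $\kappa$ and may change between occurrences. The symbol $\asymp$ means equality up to such constants.

### 2.2 The contrast function and its lower bound

Let $W_i=w_\theta(X^i,y,U^i)$, where the pairs $(X^i,U^i)$ are independent with law $\phi\otimes\nu$. For $M\ge2$, set
$$V_\theta^M(y,\phi)=\mathbb E\log\Big(\frac1M\sum_{i=1}^MW_i\Big),\qquad V_\theta(y,\phi)=\log\mathbb EW_1 .$$
Let $G_\theta^M(y,\phi,\psi)$ and $G_\theta(y,\phi,\psi)$ be the total gradients of these functions when $\phi$ depends on $\theta$ with gradient $\psi$. We use two results from MMO (Proposition 3.1 and Appendix A). Their proofs involve the proposal only through bounds on $w_\theta$ and its gradient.

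- **(F1)** The time averages of $V_\theta(Y_{t+1},\phi_t^\theta)$ and $V^M_\theta(Y_{t+1},\phi_t^\theta)$ converge, almost surely and in expectation, to differentiable functions $\ell(\theta)$ and $\ell^M(\theta)$. These are the *contrast* and the COLBO. The corresponding averages of $G_\theta$ and $G^M_\theta$ converge in the same senses to $\nabla\ell(\theta)$ and $\nabla\ell^M(\theta)$.
- **(F2)** The recursion $(\Phi_\theta,\Psi_\theta)$ forgets its initial condition in total variation, uniformly in $\theta$, in the observations, and in initial conditions of bounded norm.

Misspecification is measured by the relative entropy rate
$$h(\theta)=\liminf_{T\to\infty}\frac{\mathrm{KL}_T(\theta)}T,$$
where $\mathrm{KL}_T(\theta)$ is the Kullback–Leibler divergence of the law of $Y_{0:T-1}$ under $\mathbb P$ from its law under $\mathbb P_\theta$. When discussing maximisers, we assume that the contrast itself is easy to optimise.

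**Assumption 2.2.** There is $\theta^*\in\Theta$ such that $\mathbb P=\mathbb P_{\theta^*}$, and the contrast is *one-point strongly concave*:
$$\langle\nabla\ell(\theta),\theta^*-\theta\rangle\ge\kappa^{-1}\|\theta-\theta^*\|^2,\qquad\theta\in\Theta .$$

In this case $h(\theta)=\ell(\theta^*)-\ell(\theta)$.

## 3 Sharp bounds for the COLBO

### 3.1 The gradient bias

**Theorem 3.1.** *Under Assumption 2.1, for all $M\ge2$ and $\theta\in\Theta$,*
$$\|\nabla\ell^M(\theta)-\nabla\ell(\theta)\|\le\frac CM\Big(\frac1{\sqrt\alpha}+\tau\sqrt{h(\theta)\wedge1}\Big).$$

**Theorem 3.2.** *There are absolute constants $\alpha_0,c>0$ such that the following holds for $\alpha\le\alpha_0$, $\beta\ge8$, and $\kappa\ge64$. Each model below satisfies Assumptions 2.1–2.2 with $\Theta=[-1,1]$ and $\theta^*=0$. The bounds hold for all $M\ge2$, with either the bootstrap or the locally optimal proposal.*

*(i) For every integer $1\le K\le c\alpha^{-1/2}$, there is a model with $h(\theta)\asymp\theta^2$ and*
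$$(-1)^k\,(\nabla\ell^M-\nabla\ell)(k/K)\ge c\,\frac\tau M\,\frac kK,\qquad k=1,\dots,K .$$

*(ii) There is a model with $(\nabla\ell^M-\nabla\ell)(\theta^*)\ge c/(M\sqrt\alpha)$.*

Theorem 3.1 is therefore sharp at $h=0$ and at every order of magnitude of $h$ between $\alpha$ and $1$.

### 3.2 The maximisers

Let $\mathcal E_{\rm glob}(M)$ be the supremum of $\|\theta-\theta^*\|$ over all models satisfying Assumptions 2.1–2.2 with given $(\alpha,\beta,\kappa)$, and over all global maximisers $\theta$ of $\ell^M$ on $\Theta$. Define $\mathcal E_{\rm loc}(M)$ in the same way with local maximisers.

**Theorem 3.3.** *Let $\alpha\le\alpha_0$, $\beta\ge8$, $\kappa\ge64$, and $M\ge2$. Then*
$$\mathcal E_{\rm glob}(M)\asymp\min\Big\{\frac1{\sqrt M},\frac1{M\sqrt\alpha}\Big\},\qquad 
\mathcal E_{\rm loc}(M)\asymp\begin{cases}1&\text{if }M\le c\tau,\\[2pt] \dfrac1{M\sqrt\alpha}&\text{if }M\ge C\tau.\end{cases}$$

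Since $\beta$ may grow while $\alpha$ stays fixed, fast mixing of the latent chain does not bound the critical sample size.

Learning the proposal does not remove the spurious maximisers. By Jensen's inequality conditionally on $X^{1:M}$, the locally optimal proposal maximises $V_\theta^M$ for every $\theta$ and $M$. A local maximiser for this proposal is thus also a joint local maximiser over the parameter and all proposals.

## 4 Extremal models

### 4.1 Construction

A state $x=(z,a,b)$ consists of a *regime* $z\in\{-1,0,1\}$ and two signs $a,b\in\{\pm1\}$. An observation $y=(\xi,\xi')$ consists of two signs. The initial state is uniform on $\{\pm1\}^3$. The probability of moving from $(z,a,b)$ to $(z',a',b')$ is $P(z,z')(1+ab'/2)/4$, where
$$P(z,z')=\frac\delta2\,\mathbb 1\{z'\ne0\}+(1-\delta)\big(q\,\mathbb 1\{z'=0\}+(1-q)\,\mathbb 1\{z'=z\}\big).$$
With respect to the uniform distribution, the emission density is
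$$g_\theta(x,y)=\big(1+\mu_\theta(z)\xi\big)\Big(1+\tfrac12\mathbb 1\{z=1\}\,b\,\xi'\Big),\qquad \mu_\theta(\pm1)=\frac\theta4\pm\eta_\theta,\quad\mu_\theta(0)=\frac\theta2 .$$
We take $\Theta=[-1,1]$, generate the data with $\theta^*=0$, and consider two cases.

- **Model I:** $\delta=8/\tau$, $\ q=1/(32K^2)$, and $\eta_\theta=\sin(\pi K\theta)/(8\pi K)$.
- **Model II:** regime $0$ is removed, $q=0$, $\ 2\alpha\le\delta\le\delta_0$, and $\eta_\theta\equiv\eta:=c_0\sqrt\delta$. Here $c_0$ and $\delta_0$ are small absolute constants.

The second factor of $g_\theta$ does not affect the likelihood, but it adds variance to the weights in regime $1$. The COLBO therefore gains order $1/M$ when filter mass moves from regime $1$ to regime $-1$. In Model I these two regimes exchange roles at each point $k/K$, where the mass moves at a speed proportional to $\tau$. Regime $0$ makes the latent chain mix quickly. At these points it fits the data too poorly to make the filter forget quickly.

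### 4.2 Behaviour of the algorithms

Let $(\gamma_t)$ be deterministic positive step sizes with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$, and consider
$$\theta_{t+1}=\mathrm{proj}_{[-1,1]}(\theta_t+\gamma_{t+1}H_{t+1}).\tag{2}$$
OSIWAE uses $H_{t+1}=G^M_{\theta_t}(Y_{t+1},\phi_t,\psi_t)$, where $(\phi_0,\psi_0)=(\phi_0^{\theta_0},\psi_0^{\theta_0})$ and
$$\phi_{t+1}=\Phi_{\theta_{t+1}}(\phi_t,Y_{t+1}),\qquad\psi_{t+1}=\Psi_{\theta_{t+1}}(\phi_t,\psi_t,Y_{t+1}).$$
RML uses $G_\theta$ in place of $G_\theta^M$, and we regard it as the case $M=\infty$. Bootstrap OVSMC uses
$$H_{t+1}=\nabla_\theta\log\sum_{i=1}^Ng_\theta(X^i_{t+1},Y_{t+1})\Big|_{\theta=\theta_t},$$
where the $X^i_{t+1}$ are the propagated particles of a bootstrap particle filter.

**Theorem 4.1.** *Consider Model I under the conditions of Theorem 3.2(i), with any $\theta_0\in[-1,1]$. In (i) and (ii), either of the two proposals may be used.*

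*(i) If $2\le M\le c\tau$, then there is a constant $L$, depending only on the model and on $M$, such that OSIWAE satisfies*
$$\mathbb P\Big(\sup_{t\ge0}|\theta_t-\theta_0|\le\frac4K\Big)\ge1-L\sum_t\gamma_t^2 .$$

*(ii) If $C\tau\le M\le\infty$, then $\limsup_t|\theta_t-\theta^*|\le C/(M\sqrt\alpha)$ almost surely. In particular, RML converges to $\theta^*$.*

*(iii) For every $N\ge1$, bootstrap OVSMC converges to $\theta^*$ almost surely.*

With $K\asymp\alpha^{-1/2}$, part (i) confines the entire trajectory to within $\mathcal O(\sqrt\alpha)$ of its starting point.

## 5 Conclusion

The $\mathcal O(M^{-1})$ gradient bound of MMO cannot be made independent of the mixing constants. Under Assumptions 2.1–2.2, a sample size of order $\beta/\alpha$ is sufficient, and in the worst case necessary, for all local maximisers of the COLBO to be close to the true parameter.

We have not determined the worst-case bias for $0<h<\alpha$. Theorem 4.1 concerns OSIWAE with exact filters and does not cover its particle implementation. Finally, the barriers in Model I have height $\mathcal O(M^{-1})$, so large steps may cross them.

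## Appendix A. Proofs of the upper bounds

This appendix is organised as follows.

- Section A.1 reduces the gradient bias to the size of the tangent filter.
- Section A.2 bounds the tangent filter and proves Theorem 3.1.
- Section A.3 proves the upper bounds of Theorem 3.3.

We fix a unit vector $v\in\mathbb R^p$ and denote derivatives along $v$ by a dot. The quantities $\psi$, $G_\theta$, and $G_\theta^M$ are taken in this direction, and all bounds are uniform in $v$. For a signed measure, $\|\psi\|_{\rm TV}=\sup_{|\varphi|\le1}|\psi\varphi|$.

### A.1 The one-step bias

Fix $\theta$, $y$, and $\phi$. Let $\bar w=\mathbb EW_1$, and define, for $w\in[\kappa^{-1},\kappa]$,
$$f(w)=M\,\mathbb E\log\hat w-\frac w{\bar w},\qquad\text{where }\hat w=\frac{w+W_1+\dots+W_{M-1}}M .$$

**Lemma A.1.** *We have $|f'|\le C/M$ and $f''\le-1/(\kappa^2M)$. For every $\psi$ of total mass zero,*
$$(G_\theta^M-G_\theta)(y,\phi,\psi)=(\phi\otimes\nu)\big[f'(w_\theta)\dot w_\theta\big]+(\psi\otimes\nu)\big[f(w_\theta)\big],\tag{3}$$
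*and this is at most $C(1+\|\psi\|_{\rm TV})/M$ in absolute value. Moreover, $V_\theta-V_\theta^M$ takes values in $[0,C/M]$ and is $C/M$-Lipschitz in $\theta$ and in $\phi$.*

*Proof.* Differentiation gives $f'(w)=\mathbb E[1/\hat w]-1/\bar w$ and $f''(w)=-\mathbb E[\hat w^{-2}]/M$. The bound on $f''$ follows from $\hat w\le\kappa$. For $f'$, use
$$\frac1{\hat w}-\frac1{\bar w}=-\frac{\hat w-\bar w}{\bar w^2}+\frac{(\hat w-\bar w)^2}{\bar w^2\hat w},\qquad|\mathbb E\hat w-\bar w|\le\frac\kappa M,\qquad\mathbb E(\hat w-\bar w)^2\le\frac{\kappa^2}M .$$

Identity (3) follows from the product rule and the symmetry of the $M$ samples. Its bound holds because $f$ has oscillation at most $C/M$ and $\psi$ has mass zero. Integrating the two terms of (3) along line segments in $\theta$ and $\phi$ gives the Lipschitz bounds.

The range of $V_\theta-V_\theta^M$ follows from Jensen's inequality and from applying $\log w\ge\log\bar w+(w-\bar w)/\bar w-\kappa^2(w-\bar w)^2/2$ to the sample mean. ∎

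### A.2 The average size of the tangent filter

If two probability densities have a log-ratio bounded by $d$ in absolute value, Hoeffding's lemma shows that their divergence is at most $d^2/2$. We use this in the next lemma, which adapts the argument of Boyen and Koller (1998).

**Lemma A.2.** *Let $\phi'_t$ be the filter computed with a deterministic parameter $\theta_s$ at each time $s$. Suppose that $\theta_s=\theta$ for $s\le t_0$, where $t_0$ may be negative. Then, for $t>t_0$ and every value of $Y_{0:t_0}$,*
$$\mathbb E_\theta\big[\mathrm{KL}(\phi_t^\theta\,\|\,\phi_t')\mid Y_{0:t_0}\big]\le C\sum_{s=0}^t(1-\alpha/2)^{t-s}\|\theta_s-\theta\|^2 .$$

*Proof.* Put $d_s=\|\theta_s-\theta\|$ and write $m_\theta=\alpha/2+(1-\alpha/2)\tilde m_\theta$. Then $\tilde m_\theta$ is a transition density with $\|\nabla\log\tilde m_\theta\|\le2\kappa$. By convexity of the divergence and the chain rule, the divergence between the two predictive laws of $X_s$ is at most
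$$(1-\alpha/2)\big(\mathrm{KL}(\phi^\theta_{s-1}\|\phi'_{s-1})+2\kappa^2d_s^2\big).$$
For $s=0$ it is zero. Passing to the joint predictive laws of $(X_s,Y_s)$ adds at most $\kappa^2d_s^2/2$. By the chain rule in the opposite order, this joint divergence dominates $\mathbb E_\theta[\mathrm{KL}(\phi_s^\theta\|\phi'_s)\mid Y_{0:s-1}]$. Iterating from time $t_0$ proves the claim. ∎

**Proposition A.3.** *For all observation sequences, $\|\psi_t^\theta\|_{\rm TV}\le C\tau$. Moreover, for all $T\ge1$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\psi_t^\theta\|_{\rm TV}\le C\Big(\frac1{\sqrt\alpha}+\tau\sqrt{\frac{\mathrm{KL}_T(\theta)}T}\Big).$$

*Proof.* Let $\sigma_s$ be the derivative of $\log\{m_\theta(X_{s-1},X_s)g_\theta(X_s,Y_s)\}$, with the factor $m_\theta$ omitted for $s=0$. Under $\mathbb P_\theta$, the $\sigma_s$ are martingale differences bounded by $2\kappa$.

Fix $t$, and put $n=\lceil\tau\rceil$ and $t_j=t-jn$. For $0\le j\le t/n$, define
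$$I_j=\{s\ge0:t_{j+1}<s\le t_j\},\qquad S_j=\sum_{s\in I_j}\sigma_s,\qquad D_j=\sup_{|\varphi|\le1}\big|\mathrm{Cov}_\theta(\varphi(X_t),S_j\mid Y_{0:t})\big| .$$
Differentiating Bayes' formula gives $\psi_t^\theta\varphi=\mathrm{Cov}_\theta(\varphi(X_t),\sum_{s\le t}\sigma_s\mid Y_{0:t})$. Hence $\|\psi_t^\theta\|_{\rm TV}\le\sum_jD_j$.

*Step 1: a pathwise bound.* Given $Y_{0:t}$, the states form a Markov chain whose transition densities are proportional to $m_\theta(x,x')$ times a function of $x'$. Each transition thus satisfies a Doeblin condition with constant $1/\tau$. For $|\varphi|\le1$, the conditional expectation of $\varphi(X_t)$ given $X_{0:t_j}$ and $Y_{0:t}$ therefore has oscillation at most $2(1-1/\tau)^{jn}\le2\mathrm e^{-j}$. It follows that
$$D_j\le2\mathrm e^{-j}\,\mathbb E_\theta\big[|S_j|\mid Y_{0:t}\big].\tag{4}$$
Since $|S_j|\le2\kappa n$, this proves the first claim.

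*Step 2: the mean under the model.* Let $\mathbb E_\theta^j$ and $\mathbb E^j$ denote expectations given $Y_{0:t_{j+1}}$ under $\mathbb P_\theta$ and $\mathbb P$. There is no conditioning if $t_{j+1}<0$.

Apply Lemma A.2 with $\theta_s=\theta+rv\mathbb 1\{s\in I_j\}$. The derivative of $\phi_t'\varphi$ at $r=0$ is the covariance defining $D_j$, so
$$D_j\le\liminf_{r\downarrow0}\|\phi_t'-\phi_t^\theta\|_{\rm TV}/r .$$
Pinsker's inequality, Fatou's lemma, and $\alpha n\ge\beta\ge1$ give
$$\mathbb E^j_\theta D_j^2\le C\sum_{s\in I_j}(1-\alpha/2)^{t-s}\le C\alpha^{-1}\mathrm e^{-j/2}.\tag{5}$$

*Step 3: concentration under the model.* Azuma's inequality gives $(\mathbb E_\theta^j|S_j|^k)^{1/k}\le C\sqrt{nk}$ for all $k\ge1$. By (4) and conditional Jensen, the corresponding moments of $D_j-\mathbb E^j_\theta D_j$ are at most $C\mathrm e^{-j}\sqrt{nk}$. A centred variable with such moments is sub-Gaussian (Vershynin, 2018, Proposition 2.5.2):
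$$\log\mathbb E^j_\theta\exp\{r(D_j-\mathbb E^j_\theta D_j)\}\le Cr^2n\,\mathrm e^{-2j},\qquad r\in\mathbb R .$$

*Step 4: change of measure.* Let $\mathcal K_j$ be the divergence of the conditional law of $Y_{0:t}$ given $Y_{0:t_{j+1}}$ under $\mathbb P$ from the same law under $\mathbb P_\theta$. The Donsker–Varadhan inequality yields
$$\mathbb E^jD_j-\mathbb E_\theta^jD_j\le\inf_{r>0}\Big\{\frac{\mathcal K_j}r+Crn\,\mathrm e^{-2j}\Big\}\le C\mathrm e^{-j}\sqrt{n\mathcal K_j}.$$
By the chain rule, $\mathbb E\mathcal K_j$ is the sum of the nonnegative increments $\mathrm{KL}_{s+1}(\theta)-\mathrm{KL}_s(\theta)$ over $s\ge0$ with $t_{j+1}<s\le t$. For fixed $j$, each increment occurs for at most $(j+1)n$ values of $t$.

Averaging over $t<T$ and using (5) and Jensen's inequality, we find that block $j$ contributes at most
$$C\alpha^{-1/2}\mathrm e^{-j/4}+C\mathrm e^{-j}n\sqrt{(j+1)\,\mathrm{KL}_T(\theta)/T}.$$
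Summing over $j$ completes the proof. ∎

Theorem 3.1 follows from (F1), Lemma A.1, and the two bounds of Proposition A.3.

### A.3 The upper bounds of Theorem 3.3

Put $d=\|\theta-\theta^*\|$ and $\Delta=\ell-\ell^M$. Lemma A.2 and Pinsker's inequality give $\mathbb E\|\phi_t^\theta-\phi_t^{\theta^*}\|_{\rm TV}\le Cd/\sqrt\alpha$ for all $t$. By Lemma A.1 and (F1),
$$|\Delta(\theta)-\Delta(\theta^*)|\le\frac CM\min\{1,d/\sqrt\alpha\}.$$
Integrating Assumption 2.2 along a segment gives $\ell(\theta^*)-\ell(\theta)\ge d^2/(2\kappa)$. At a global maximiser of $\ell^M$, we also have $\ell(\theta^*)-\ell(\theta)\le\Delta(\theta^*)-\Delta(\theta)$. Together these prove the bound on $\mathcal E_{\rm glob}$.

Next, bounding the divergence of the observations by that of the complete data gives $h(\theta)\le\kappa^2d^2$. If $M\ge C\tau$ with $C$ large enough, Theorem 3.1 and Assumption 2.2 therefore imply
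$$\langle\nabla\ell^M(\theta),\theta^*-\theta\rangle\ge\frac{d^2}{2\kappa}-\frac{Cd}{M\sqrt\alpha}.\tag{6}$$
The left-hand side is nonpositive at every local maximiser on $\Theta$, so $d\le C/(M\sqrt\alpha)$ there. For the remaining values of $M$ we use $\mathcal E_{\rm loc}\le\kappa$. ∎

## Appendix B. Proofs of the lower bounds

From now on all constants $c,C$ are absolute. Write $X_t=(Z_t,A_t,B_t)$, $Y_t=(\xi_t,\xi_t')$, and $\bar q=(1-\delta)(1-q)\ge1/2$. On $\Theta$ we have $|\mu_\theta|\le1/2$ and $\dot\mu_\theta\in[1/8,1/2]$. The weights of both proposals thus lie in $[1/4,9/4]$, and Lemma A.1 applies with $\kappa=4$.

Under $\mathbb P_\theta$, the $B_t$ are independent uniform signs, independent of $(Z_s,\xi_s)_{s\ge0}$. The same is consequently true of the $\xi_t'$. Also, $A_t$ is uniform and independent of $(Z_t,Y_{0:t})$. This has two consequences:

- the likelihood is that of the hidden Markov model $(Z_t,\xi_t)$;
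- the $(z,a)$-marginal of $\phi_t^\theta$ is the product of the filter $\bar\phi_t$ of that model and the uniform law.

We set $\zeta_t=\bar\phi_t(1)-\bar\phi_t(-1)$ and $\omega_t=\bar\phi_t(1)+\bar\phi_t(-1)$.

### B.1 Verification of the assumptions

**Lemma B.1.** *Both models satisfy Assumptions 2.1–2.2 with $\kappa=64$, and*
$$\frac1{64}\le-\frac{\nabla\ell(\theta)}\theta\le\frac13,\qquad\theta\in\Theta\setminus\{0\}.\tag{7}$$

*Proof.* In Model I, let $\lambda$ be uniform in $(a,b)$, with mass $2/\beta$ on each of the regimes $\pm1$ and the remaining mass on regime $0$. The transition density then lies in $[\delta\beta/8,3\beta/4]$ if $z'\ne0$, and in $[q/4,3]$ if $z'=0$. Both intervals are contained in $[\alpha,\beta]$ when $128K^2\alpha\le1$.

In Model II, let $\lambda$ be uniform. The transition density then lies in $[\delta/2,3]\subset[\alpha,\beta]$. In both models the transitions do not depend on $\theta$, and the rest of Assumption 2.1 is immediate.

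It remains to prove (7). Let $\langle\cdot\rangle_t^\theta$ denote the average over the $\mathbb P_\theta$-law of $Z_t$ given $(\xi_s)_{s<T,\,s\ne t}$. By Fisher's identity, the derivative of the log-likelihood of $\xi_{0:T-1}$ is
$$\sum_{t<T}\frac{\langle\dot\mu_\theta\rangle^\theta_t\,\xi_t}{1+\langle\mu_\theta\rangle^\theta_t\,\xi_t}.$$
For a sign $\xi$ and $|\mu|<1$,
$$\frac\xi{1+\mu\xi}=\frac{\xi-\mu}{1-\mu^2}.\tag{8}$$
Under $\mathbb P$, the mean of $\xi_t$ given the other $\xi_s$ is $\langle\mu_0\rangle_t^0$. Therefore
$$\nabla\ell(\theta)=-\lim_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\left[\langle\dot\mu_\theta\rangle^\theta_t\,\frac{\langle\mu_\theta\rangle^\theta_t-\langle\mu_0\rangle^0_t}{1-(\langle\mu_\theta\rangle^\theta_t)^2}\right].$$
It suffices to show that $(\langle\mu_\theta\rangle^\theta_t-\langle\mu_0\rangle^0_t)/\theta\in[1/8,1/2]$. In Model I this holds because $\mu_0\equiv0$ and $\dot\mu_\theta\in[1/8,1/2]$.

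In Model II the difference equals $\theta/4+\eta(\langle z\rangle_t^\theta-\langle z\rangle_t^0)$. The derivative of $\langle z\rangle^\theta_t$ is the sum, over $s\ne t$, of the conditional covariances of $Z_t$ and $\xi_s/\{4(1+\mu_\theta(Z_s)\xi_s)\}$. The latter function of $Z_s$ has oscillation at most $2\eta$, and the conditional chain has Doeblin constant at least $\delta/2$. Each covariance is thus at most $4\eta(1-\delta/2)^{|t-s|}$ in absolute value, and their sum is at most $16\eta/\delta$. For $c_0^2\le1/128$ we obtain
$$\eta\,|\langle z\rangle_t^\theta-\langle z\rangle_t^0|\le16c_0^2|\theta|\le|\theta|/8,$$
as required. ∎

### B.2 Auxiliary results

**Lemma B.2.** *There is $c>0$ such that, if $|\eta_\theta|\le c$, then for both proposals*
$$M(G^M_\theta-G_\theta)(Y_{t+1},\phi_t^\theta,\psi_t^\theta)=-\Lambda_t\dot\zeta_t+\mathcal O(1+|\dot\omega_t|),$$
*where $\Lambda_t$ is a random variable with $c\le\Lambda_t\le C$.*

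*Proof.* The weights depend on the previous state only through $(z,a)$. Let $\bar f(z)$ be the mean of $f(w_\theta)$ when the previous regime is $z$ and $a$ is uniform. By Lemma A.1, the first term of (3) and the oscillation of $\bar f$ are $\mathcal O(1/M)$. The second term of (3) is
$$\dot\zeta_t\,\frac{\bar f(1)-\bar f(-1)}2+\dot\omega_t\Big(\frac{\bar f(1)+\bar f(-1)}2-\bar f(0)\Big),$$
where the last summand is absent in Model II. It therefore suffices to prove that $\bar f(1)-\bar f(-1)\le-c/M$.

Put $f_w(r)=\{f(w+r)+f(w-r)\}/2$. Since $f''\le-1/(16M)$, the function $f_w(r)+r^2/(32M)$ is even and concave. Hence
$$f_w(r)-f_w(r')\le-\frac{(r-r')^2}{32M},\qquad0\le r'\le r.\tag{9}$$

Suppose first that $\eta_\theta=0$, and let $\bar g=1+\theta\xi_{t+1}/4$. The rows $P(1,\cdot)$ and $P(-1,\cdot)$ differ only by a mass $\bar q$ moved between the regimes $1$ and $-1$. For the bootstrap proposal, this gives
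$$\bar f(1)-\bar f(-1)=\bar q\,\{f_{\bar g}(\bar g/2)-f_{\bar g}(0)\}.$$
For the locally optimal proposal, the weight at $z=\pm1$ is $w+P(z,1)\bar g\,a\,\xi'_{t+1}/4$, where $w$ does not depend on the sign of $z$. Thus $\bar f(z)=f_w(P(z,1)\bar g/4)$. In both cases (9) gives the claim.

For general $\eta_\theta$, replace $\eta_\theta$ by zero in the weights while keeping $f$ fixed. This changes $\bar f$ by at most $C|\eta_\theta|/M$, so the claim persists for small $|\eta_\theta|$. ∎

**Lemma B.3.** *Let $\varepsilon_0,\dots,\varepsilon_t$ be independent uniform signs. Let $1\ge v_0\ge\dots\ge v_t\ge0$ be random variables, possibly dependent on the signs, with $\mathbb Ev_i\le(1-r)^i$ for some $r\in(0,1)$. Then $\mathbb E|\sum_iv_i\varepsilon_i|\le C/\sqrt r$.*

*Proof.* Split the indices into blocks of length $n=\lceil1/r\rceil$. By Abel's inequality, block $j$ contributes at most $v_{jn}$ times the largest absolute partial sum of its signs. By the Cauchy–Schwarz and Doob inequalities, this has mean at most $2\sqrt n\,(\mathbb Ev_{jn})^{1/2}\le2\sqrt n\,\mathrm e^{-j/2}$. Sum over $j$. ∎

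### B.3 Model I: proof of Theorem 3.2(i)

By (7), $h(\theta)\asymp\theta^2$. Let $R_t=(1-\omega_t)/\omega_t$, so that $R_0=0$. The prediction step maps $(\zeta_t,\omega_t)$ to $(\hat\zeta,\hat\omega)=(\bar q\zeta_t,\delta+\bar q\omega_t)$. With $\xi=\xi_{t+1}$ and $\bar g=1+\theta\xi/4$, Bayes' formula gives
$$\frac{\zeta_{t+1}}{\omega_{t+1}}=\frac{\hat\zeta\bar g+\hat\omega\eta_\theta\xi}{\hat\omega\bar g+\hat\zeta\eta_\theta\xi},\qquad R_{t+1}=\frac{(1-\hat\omega)(1+\theta\xi/2)}{\hat\omega\bar g+\hat\zeta\eta_\theta\xi}.\tag{10}$$

Fix $\theta=k/K$ with $1\le k\le K$. Then $\eta_\theta=0$, $\dot\eta_\theta=(-1)^k/8$, and $\zeta_t=0$ for all $t$. In particular, $\hat\zeta\eta_\theta$ and its derivative both vanish. Under $\mathbb P$, the $\xi_t$ are independent uniform signs.

*Step 1: the mass of regime 0.* By (10), $R_t=Q_tF(R_{t-1})$, where
$$Q_t=\frac{1+\theta\xi_t/2}{1+\theta\xi_t/4},\qquad F(R)=\frac{(1-\delta)(R+q)}{\bar q+\delta(1+R)}.$$
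The function $F$ is positive and concave on $[0,\infty)$, with
$$F(R)\le\frac{R+q}{1-q},\qquad 0<F'(R)=\frac{\bar q}{(\bar q+\delta+\delta R)^2}\le\frac1{1-q}.$$
Since $\theta\ge1/K$,
$$\mathbb EQ_t=\frac{1-\theta^2/8}{1-\theta^2/16}\le1-\frac{\theta^2}{16}\le1-2q\le(1-q)^2 .$$
Thus $\mathbb ER_t\le(1-q)(\mathbb ER_{t-1}+q)$, and $\mathbb ER_t\le1$ for all $t$ by induction.

*Step 2: the derivative of $\omega_t$.* Let $J_t=Q_tF'(R_{t-1})$ and $\chi_t=\dot Q_t/Q_t$. Then $\dot R_t=J_t\dot R_{t-1}+R_t\chi_t$ with $\dot R_0=0$. Consequently,
$$\dot\omega_t=-\omega_t^2\dot R_t=-\sum_{i=0}^{t-1}v_i'\chi_{t-i},\qquad v_i'=\omega_t^2\,J_t\cdots J_{t-i+1}\,R_{t-i}.$$
These coefficients satisfy the conditions of Lemma B.3 with $r=q$:

- $v_0'=\omega_t(1-\omega_t)\le1$;
- they are nonincreasing, because concavity gives $RF'(R)\le F(R)$ and hence $J_sR_{s-1}\le R_s$;
- $\mathbb Ev_i'\le(1-q)^i$, because $\mathbb E[J_s\mid Y_{0:s-1}]\le1-q$ and $\mathbb ER_{t-i}\le1$.

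By (8), $\chi_s$ is a bounded deterministic multiple of $\xi_s$ plus a term of order $\theta$. Lemma B.3 therefore gives
$$\mathbb E|\dot\omega_t|\le C\big(q^{-1/2}+\theta/q\big).\tag{11}$$

*Step 3: the derivative of $\zeta_t$.* Differentiating the first identity in (10) gives
$$\frac{\dot\zeta_{t+1}}{\omega_{t+1}}=\rho_t\frac{\dot\zeta_t}{\omega_t}+\frac{\dot\eta_\theta\,\xi_{t+1}}{1+\theta\xi_{t+1}/4},\qquad\rho_t=\frac1{1+\delta(1+R_t)/\bar q}.$$
At time zero only the second term is present. By (8),
$$\dot\zeta_t=\frac{(-1)^k}{8(1-\theta^2/16)}\sum_{i=0}^tv_i\Big(\xi_{t-i}-\frac\theta4\Big),\qquad v_i=\omega_t\,\rho_{t-1}\cdots\rho_{t-i}.\tag{12}$$
The $v_i$ are nonincreasing and at most $(1-\delta/2)^i$. Lemma B.3 gives $\mathbb E|\sum_iv_i\xi_{t-i}|\le C\delta^{-1/2}$.

On the other hand, $\log(1+x)\le x$ and Step 1 give $\mathbb E[-\log v_i]\le1+4\delta i$. By Jensen's inequality, $\mathbb Ev_i\ge\mathrm e^{-1-4\delta i}$. Hence $\sum_i\mathbb Ev_i\ge\mathrm e^{-5}/\delta$ for $t\ge1/\delta$.

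*Step 4: conclusion.* Insert (11) and (12) into Lemma B.2 and apply (F1). This yields
$$(-1)^kM(\nabla\ell^M-\nabla\ell)(\theta)\ge\frac{c\theta}\delta-C\big(\delta^{-1/2}+q^{-1/2}+\theta/q\big).$$
Since $\theta K\ge1$ and $q^{-1}=32K^2$, the subtracted term is at most
$$C\,\frac\theta\delta\big(\sqrt{\delta K^2}+\delta K^2\big).$$
Now $\delta=8\alpha/\beta\le\alpha$, so $\delta K^2$ is small when $K\le c\alpha^{-1/2}$. The lower bound is then at least a constant times $\theta/\delta=\theta\tau/8$. ∎

### B.4 Model II: proof of Theorem 3.2(ii)

We prove the stronger statement
$$(\nabla\ell^M-\nabla\ell)(\theta)\ge\frac c{M\sqrt\delta}\qquad\text{for all }|\theta|\le\eta .\tag{13}$$
Here $\omega_t\equiv1$. With $\zeta_{-1}=0$, $\hat\zeta=(1-\delta)\zeta_t$, and $u=\eta\xi_{t+1}/(1+\theta\xi_{t+1}/4)$, we have
$$\zeta_{t+1}=\frac{\hat\zeta+u}{1+\hat\zeta u},\qquad\dot\zeta_{t+1}=\frac{(1-\delta)(1-u^2)\dot\zeta_t+(1-\hat\zeta^2)\dot u}{(1+\hat\zeta u)^2}.\tag{14}$$
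Since $\dot u=-\eta/\{4(1+\theta\xi_{t+1}/4)^2\}\le-\eta/7$, it follows that $\dot\zeta_t\le0$ for all $t$.

Moreover, $|u|\le2\eta$. From (8), $|\theta|\le\eta$, and $|\mathbb E[\xi_{t+1}\mid Y_{0:t}]|\le\eta$, we also get $|\mathbb E[u\mid Y_{0:t}]|\le C\eta^2$.

The first identity in (14) gives $\zeta_{t+1}=\hat\zeta+(1-\hat\zeta^2)u+\mathcal O(\eta^2)$. Hence $\mathbb E\zeta_{t+1}^2\le(1-\delta)\mathbb E\zeta_t^2+C\eta^2$, and so $\mathbb E\zeta_t^2\le Cc_0^2\le1/2$ for small $c_0$.

In the second identity, use $(1+x)^{-2}\ge1-2x$. Decreasing $c_0$ if necessary, we obtain
$$\mathbb E|\dot\zeta_{t+1}|\ge(1-\delta-C\eta^2)\,\mathbb E|\dot\zeta_t|+c\eta\ge(1-2\delta)\,\mathbb E|\dot\zeta_t|+c\eta .$$
Thus $\liminf_t\mathbb E|\dot\zeta_t|\ge c\eta/\delta$. Lemma B.2 and (F1) give
$$M(\nabla\ell^M-\nabla\ell)(\theta)\ge cc_0\delta^{-1/2}-C,$$
which implies (13) once $\delta_0$ is small enough. Taking $\delta=2\alpha$ and $\theta=0$ proves Theorem 3.2(ii). ∎

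### B.5 The lower bounds of Theorem 3.3

In Model II, (7) and (13) show that $\nabla\ell^M(\theta)>0$ whenever
$$|\theta|<c\min\{\sqrt\delta,\ 1/(M\sqrt\delta)\}.$$
No maximiser lies in this interval. Choosing $\delta=\min\{\delta_0,\max(2\alpha,1/M)\}$ gives the lower bound on $\mathcal E_{\rm glob}$. Since $\mathcal E_{\rm loc}\ge\mathcal E_{\rm glob}$ and $\tau\ge1/\alpha$, it also gives the lower bound on $\mathcal E_{\rm loc}$ for $M\ge C\tau$.

In Model I, if $M\le c\tau$, then Theorem 3.2(i) and (7) imply
$$(-1)^k\,\nabla\ell^M(k/K)>0,\qquad k=1,\dots,K.\tag{15}$$
Take $K=3$, which is permitted when $\alpha_0$ is small. Then $\ell^M$ has a local maximiser in $(2/3,1)$, so $\mathcal E_{\rm loc}\ge2/3$. ∎

## Appendix C. Proof of Theorem 4.1

We first record a standard averaging estimate for Model I, with the conventions $\ell^\infty=\ell$ and $G^\infty_\theta=G_\theta$. In this appendix, $L$ denotes a constant that may depend on the model, on $M$, and on $\varepsilon$.

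**Lemma C.1.** *Let $2\le M\le\infty$. The function $\nabla\ell^M$ is continuous, and the $H_t$ are bounded by $L$. For every $\varepsilon>0$ there is a decomposition*
$$H_{t+1}=\nabla\ell^M(\theta_t)+\Xi_{t+1}+r_{t+1}$$
*with the following properties.*

*(a) The series $\sum_t\gamma_t\Xi_t$ converges almost surely, and $\mathbb E\sup_T|\sum_{t\le T}\gamma_t\Xi_t|^2\le L\sum_t\gamma_t^2$.*

*(b) We have $|r_t|\le2\varepsilon$ for all large $t$. This holds for all $t$ if $\sum_t\gamma_t^2\le1/L$.*

*Proof.* The measure $\psi_t$ is the derivative of the filter run with the parameters $\theta_0,\dots,\theta_t$, taken with respect to a common shift of these parameters. Step 1 of Proposition A.3 applies to it unchanged, so $\|\psi_t\|_{\rm TV}\le C\tau$. The triple $(\theta_t,\phi_t,\psi_t)$ thus remains in a compact finite-dimensional set on which $\Phi$, $\Psi$, and $G^M$ are smooth. In particular, $H_t$ is bounded.

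Let $\Gamma_n(\theta,\phi,\psi)$ be the expected value of $G_\theta^M$ after $n$ steps from $(\phi,\psi)$, with the parameter fixed at $\theta$. The observations are i.i.d., so (F1) expresses $\nabla\ell^M(\theta)$ as a limit of averages of $\Gamma_n(\theta,\cdot,\cdot)$. By (F2), we can choose $n$ such that
$$|\Gamma_n(\theta,\phi,\psi)-\nabla\ell^M(\theta)|\le\varepsilon$$
throughout the compact set. Since $\varepsilon$ is arbitrary, this also proves continuity.

For $t\ge n$, let $\tilde H_{t+1}$ be the value of $H_{t+1}$ obtained by freezing the parameter at time $t-n$. Set
$$\Xi_{t+1}=\tilde H_{t+1}-\Gamma_n(\theta_{t-n},\phi_{t-n},\psi_{t-n}).$$
For $t<n$, set $\Xi_{t+1}=H_{t+1}-\nabla\ell^M(\theta_t)$. Apart from these first $n$ terms, the $\Xi_t$ are bounded martingale differences along each residue class modulo $n+1$. Martingale convergence and Doob's inequality give (a).

By smoothness and uniform continuity, $|H_{t+1}-\tilde H_{t+1}|+|\nabla\ell^M(\theta_t)-\nabla\ell^M(\theta_{t-n})|\le\varepsilon$ whenever $\gamma_{t-n+1},\dots,\gamma_t$ are small enough. This gives (b). ∎

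*A barrier principle.* Suppose that $\nabla\ell^M\ge2\varepsilon$ on $[x,x+d]\subset[-1,1]$. Suppose also that, from some time onwards,

- $|r_t|\le2\varepsilon$;
- every step of (2) has length at most $d/2$;
- every sum of consecutive terms $\gamma_t\Xi_t$ has modulus at most $d/2$.

After that time, the iterates cannot pass from $[x+d,1]$ to a point below $x$. Indeed, consider their last departure from $[x+d,1]$ before such a passage. The first step loses at most $d/2$. The later steps start in $[x,x+d)$, where $\nabla\ell^M(\theta_t)+r_{t+1}\ge0$, and none of them is projected downwards. Together they lose at most another $d/2$, which is a contradiction. Symmetrically, an interval on which $\nabla\ell^M\le-2\varepsilon$ blocks upward passages.

*Proof of (i).* Since $\mu_{-\theta}=-\mu_\theta$ and the law of the data is invariant under $\xi\mapsto-\xi$, the function $\ell^M$ is even. By (15), $\nabla\ell^M(k/K)>0$ for all $k\in\{2,4,\dots\}\cup\{-1,-3,\dots\}$ with $|k|\le K$, and the derivative is negative at the mirror images of these points.

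Every closed subinterval of $[-1,1]$ of length $3/K$ contains a point of each kind. Thus, unless $\theta_0-4/K<-1$, there is such a point with positive derivative in $[\theta_0-4/K,\theta_0-1/K]$. The symmetric statement holds above $\theta_0$.

By continuity, these points extend to barriers with common constants $\varepsilon>0$ and $d\le1/K$ that do not depend on $\theta_0$. By Lemma C.1 and Chebyshev's inequality, the three barrier conditions hold from time zero with probability at least $1-L\sum_t\gamma_t^2$. This proves (i).

*Proof of (ii).* By (6), or by (7) if $M=\infty$, we have $\nabla\ell^M(\theta)<0$ for $\theta>x_*:=C/(M\sqrt\alpha)$. Fix $x_*<x<x'\le1$, and choose $\varepsilon$ such that $\nabla\ell^M\le-3\varepsilon$ on $[x,1]$.

By Lemma C.1 and $\sum\gamma_t=\infty$, the iterates almost surely fall below $x$ infinitely often. From some time onwards, the barrier $[x,x']$ blocks all upward passages. Hence $\limsup_t\theta_t\le x'$. Let $x'\downarrow x_*$, and argue symmetrically for the lower limit.

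*Proof of (iii).* Let $\langle\cdot\rangle$ be the average over the particles $X^i_{t+1}=(z^i,a^i,b^i)$ with weights proportional to $1+\frac12\mathbb 1\{z^i=1\}b^i\xi'_{t+1}$. Then
$$H_{t+1}=\frac{\langle\dot\mu_{\theta_t}\rangle\,\xi_{t+1}}{1+\langle\mu_{\theta_t}\rangle\,\xi_{t+1}},\qquad|H_{t+1}|\le1 .$$
The sign $\xi_{t+1}$ is independent of the past, the particles, and $\xi'_{t+1}$ jointly. By (8), the conditional mean of $\theta_tH_{t+1}$ is therefore at most $-\theta_t^2/64$. With $\mathcal F_t$ denoting the history up to time $t$,
$$\mathbb E[\theta_{t+1}^2\mid\mathcal F_t]\le(1-\gamma_{t+1}/32)\,\theta_t^2+\gamma_{t+1}^2 .$$
Supermartingale convergence shows that, almost surely, $\theta_t^2$ converges and $\sum_t\gamma_{t+1}\theta_t^2<\infty$. Since $\sum_t\gamma_t=\infty$, the limit is zero. ∎
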